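# Separability with Outliers by Walking Along a Segment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Har-Peled and Koltun on computing, exactly or approximately, a hyperplane or sphere that misclassifies the fewest points of a two-colored set in $\mathbb{R}^d$. Both algorithms come from one observation about the segment joining an optimal solution to an arbitrary one. The proof uses no earlier result on linear programming with violations, needs no general position assumption, and gives smaller running times.

## 1 Introduction

Let $\mathcal{R}$ and $\mathcal{B}$ be sets of $n\ge 2$ *red* and $n$ *blue* points in $\mathbb{R}^d$, where $d$ is a constant. A *separator* $f$ is a hyperplane or a sphere. One component of $\mathbb{R}^d\setminus f$ is its *inside* (the lexicographically lower open halfspace, or the open ball), and the other is its *outside*. The *outliers* of $f$ are the red points inside it and the blue points outside it. Their number is the *combinatorial measure* of $f$, that is, its training error as a classifier.

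Har-Peled and Koltun [9] study the minimization of this measure and of three distance-based measures. We take as their main theorem the leading result, on the combinatorial measure [9, Theorems 2.1–2.3]. Their results on the other measures are independent of it and are not treated here. Put $D=d$ for hyperplanes and $D=d+1$ for spheres, let $k$ be the minimum number of outliers, and let $0<\varepsilon\le1$. The theorem states that an optimal separator can be found in time $O(nk^{D+1}\log k)$, read as $O(n)$ for $k\le 1$, and that one with at most $(1+\varepsilon)k$ outliers can be found in time $O(n(\varepsilon^{-2}\log n)^{D+1})$.

The proof in [9] is a reduction to two results that carry the difficulty. The exact bound uses Matoušek's algorithm [10]. Its analysis removes degeneracies, bounds the number of bases with at most $k$ violations by random sampling, and shows that a graph search reaches all these bases. The approximate bound uses the Monte Carlo algorithm of Aronov and Har-Peled [1]. That algorithm searches for a sampling rate at which the optimum becomes small, relies on concentration bounds to control the sample, and runs the exact algorithm on it.

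Short arguments are known for weaker statements. Branching on small infeasible subsystems takes time exponential in $k$ [2]. Repeatedly solving a sample taken at rate about $1/k$ is efficient, but may miss the optimum [8]. Faster specialized algorithms exist in two and three dimensions [4]; see [7] for a recent account.

We replace both [10] and [1] by recursion on the dimension, justified by Lemma 2.1 below. In the real RAM model we prove the following.

- An optimal separator can be computed deterministically in time $O(n(k+1)^D)$. The only outside tools are Helly's theorem and ordinary linear-time linear programming, which is the case of no outliers.
- A separator with at most $(1+\varepsilon)k$ outliers can be computed, with high probability, in time $O(n(\varepsilon^{-1}+\log n)^D\log n)$. The only outside tool is Markov's inequality. The algorithm solves no linear program and does not call the exact algorithm.

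These bounds imply those of [9]. Although the approximation algorithm of [9] is randomized, we also explain in a remark how to attain its bound deterministically.

Several ingredients have precedents. Recursing on the boundary of a violated constraint is the basic step of Seidel's linear programming algorithm [12], and Lemma 2.1 extends that step to infeasible systems. Ordering hyperplanes along a line and descending into each is familiar from the packing lemma for crossing distance [13]. Chen, Morin and Wagner [6] use random lower-dimensional subproblems to approximate Tukey depth with additive error. Lemma 2.2 is the standard approximation of a hitting set by disjoint obstructions.

## 2 Violated Constraints

In this section $H$ is a multiset of $m\ge2$ closed halfspaces in $\mathbb{R}^D$, for any constant $D\ge1$. A point $x$ *violates* $h\in H$ if $x\notin h$. Let $V(x)$ be the multiset of halfspaces that $x$ violates, and call $v(x)=|V(x)|$ the *cost* of $x$. For a flat (a nonempty affine subspace) $F$, write

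$$\mathrm{opt}(F)=\min_{x\in F}v(x),\qquad F_h=F\cap\partial h .$$

If $x\in F$ violates $h$, then $x\notin\partial h$, so $F_h$ is either empty or a flat of dimension $\dim F-1$.

### 2.1 Walking Along a Segment

**Lemma 2.1** *Let $x\in F$ and $g=v(x)-\mathrm{opt}(F)$. There are $g$ different members $h_1,\dots,h_g$ of $V(x)$ such that each $F_{h_i}$ is nonempty and*

$$\mathrm{opt}(F_{h_i})\le \mathrm{opt}(F)+i-1 .$$

*Proof:* Let $y\in F$ have cost $\mathrm{opt}(F)$, and let $h_1,\dots,h_s$ be the members of $V(x)$ that contain $y$. Then $s\ge g$. Walking straight from $y$ to $x$, we leave each $h_i$ at a point $z_i\in F_{h_i}$. Number the halfspaces in the order in which we leave them, breaking ties arbitrarily.

Suppose that a halfspace contains $y$ but not $z_i$. By convexity it does not contain $x$, and we left it strictly before $z_i$. It is therefore one of $h_1,\dots,h_{i-1}$. Hence $v(z_i)\le v(y)+i-1$. ∎

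The exact algorithm uses only $h_1$: *either $x$ is optimal in $F$, or the boundary of a halfspace violated by $x$ contains an optimal point of $F$.* The approximation algorithm uses the fact that $h_2,h_3,\dots$ are nearly as good.

### 2.2 Exact Minimization

To keep the branching small, we start from a point of small cost. Call $G\subseteq H$ *feasible in $F$* if some point of $F$ lies in all its members. We use two classical facts.

- (Helly) An infeasible family has an infeasible subfamily of size at most $D+1$.
- (Megiddo [11]) In deterministic time $O(|G|+1)$ one can decide whether $G$ is feasible in $F$, and find a common point in $F$ if it is.

**Lemma 2.2** *Given a flat $F$ and an integer $K\ge1$, in time $O(mK)$ one can either find $x\in F$ with $v(x)\le(D+1)K$, or correctly report that $\mathrm{opt}(F)>K$.*

*Proof:* An infeasible family can be shrunk to one of size at most $D+1$ in linear time. While it is larger, split it into $D+2$ nearly equal parts, and discard a part whose removal leaves it infeasible. Such a part exists by Helly's theorem, and $D+2$ feasibility tests find it. The sizes decrease geometrically.

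Starting from $H$, repeatedly find and delete an infeasible subfamily of size at most $D+1$. The deleted subfamilies are disjoint, and every point of $F$ violates a member of each. So if $K+1$ deletions occur, we stop and report that $\mathrm{opt}(F)>K$. Otherwise the remaining halfspaces have a common point $x\in F$, and $v(x)\le(D+1)K$. ∎

**Theorem 2.3** *Given an integer $K\ge1$, in deterministic time $O(mK^D)$ one can decide whether $\mathrm{opt}(\mathbb{R}^D)\le K$, and if so find a point of minimum cost.*

*Proof:* Run the following procedure on $\mathbb{R}^D$.

> **Exact**$(F)$. If $F$ is a point, record it and return. Otherwise apply Lemma 2.2. If it yields a point $x$, record $x$ and call **Exact**$(F_h)$ for every $h\in V(x)$ with $F_h\neq\emptyset$.

We claim that if $\mathrm{opt}(F)\le K$, then an optimal point of $F$ is recorded. This is clear when $F$ is a point. Otherwise Lemma 2.2 must yield some $x$. If $x$ is not optimal, Lemma 2.1 gives $h\in V(x)$ with $\mathrm{opt}(F_h)=\mathrm{opt}(F)$, and induction on the dimension applies. It thus suffices to output the cheapest recorded point if its cost is at most $K$, and to answer no in every other case.

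There are $O(K^i)$ calls at depth $i$. A call at depth less than $D$ takes time $O(mK)$. A call at depth $D$ evaluates one point, in time $O(m)$. The total is $O(mK^D)$. ∎

### 2.3 Approximate Minimization

**Theorem 2.4** *Given $0<\varepsilon\le1$, in time $O(m(\varepsilon^{-1}+\log m)^D)$ one can compute a point whose cost is at most $(1+\varepsilon)\,\mathrm{opt}(\mathbb{R}^D)$ with probability at least $1/2$.*

*Proof:* Put $\delta=\varepsilon/(2D)$, $L=\lceil\log_2(m/\delta)\rceil$ and $N=\lceil16L+64/\delta\rceil$. Run the following procedure on $\mathbb{R}^D$.

> **Approx**$(F)$. Take any $x\in F$. If $F$ is a point, return $x$. Otherwise perform $N$ rounds, stopping early if $v(x)=0$, and return $x$. In each round, draw $h\in V(x)$ uniformly at random. If $F_h\ne\emptyset$, compute $z=$ **Approx**$(F_h)$, and replace $x$ by $z$ if $v(z)<v(x)$.

A round takes time $O(m)$ apart from its recursive call. The total time is therefore $O(mN^D)$, as required.

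We show by induction on $j=\dim F$ that the returned point has cost at most $(1+j\delta)\,\mathrm{opt}(F)$ with probability at least $1/2$. The case $j=0$ is trivial. For $j\ge1$, put

$$k=\mathrm{opt}(F),\qquad \alpha=1+(j-1)\delta\le2,\qquad \tau=\delta\max\{k,1\}.$$

The *excess* $e=v(x)-\alpha k$ never increases. It suffices to reach $e\le\tau$: for $k\ge1$ this is the desired inequality, and for $k=0$ it gives $v(x)\le\delta<1$, so $v(x)=0$.

Consider a round that starts with $e>\tau$. The integer $v(x)-k$ is at least $e$, so Lemma 2.1 provides $\lceil e/4\rceil$ members $h$ of $V(x)$ with $\mathrm{opt}(F_h)\le k+e/4$. If one of them is drawn and the recursive call succeeds, then

$$v(z)\le\alpha(k+e/4)\le\alpha k+e/2 .$$

Thus, whatever happened earlier, the round at least halves the excess with probability at least $e/(8v(x))$.

While $2^i\tau<e\le2^{i+1}\tau$, we have

$$\frac{v(x)}{e}=1+\frac{\alpha k}{e}\le1+\frac{2}{2^i\delta}. \tag{1}$$

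One halving leaves this range for good, so the expected number of rounds that start in it is at most $8+16/(2^i\delta)$. Since $e\le m\le2^L\tau$, only $i=0,\dots,L-1$ occur. If the rounds were continued indefinitely, the expected number needed to reach $e\le\tau$ would therefore be at most $8L+32/\delta\le N/2$. By Markov's inequality, $N$ rounds suffice with probability at least $1/2$. ∎

**Remark:** With one more tool, the approximation can be made deterministic in time $O(m(\varepsilon^{-2}\log m)^{D+1})$. The tool is the standard construction of $(1/r)$-approximations [3, 5]. Given a nonempty $W\subseteq H$, a flat $F$ of dimension $j\ge1$, and $r\ge2$, it finds in deterministic time $O(m(r^2\log r)^j)$ a subfamily $S\subseteq W$ of size $O(r^2\log r)$ such that, for every point of $F$, the fractions of $W$ and of $S$ containing that point differ by at most $1/r$.

In each round take $W=V(x)$ and $r=24/\delta$, and try every $h\in S$. Use the notation from the proof of Lemma 2.1. If $S$ contains none of $h_1,\dots,h_s$, then $s\le v(x)/r$, so $v(x)\le k+v(x)/r$. Otherwise let $h_i$ be the first of them in $S$. Every member of $W$ containing $z_i$ contains $y$, and these two points lie in the same members of $S$. Hence at most $2v(x)/r$ halfspaces contain $y$ but not $z_i$, and $\mathrm{opt}(F_{h_i})\le k+2v(x)/r$.

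In both cases the new excess is at most $4v(x)/r$, which by (1) is at most $e/2$ while $e>\tau$. So $L$ rounds suffice, and the total time is $O(m(Lr^2\log r)^D)$. This is within the stated bound, because $\log^{2D}(2/\varepsilon)=O(\varepsilon^{-2})$.

## 3 The Combinatorial Measure

It remains to express outliers as violated halfspaces. We use the usual linearization, as in [9], and include the degenerate cases.

### 3.1 Hyperplane Separators

**Theorem 3.1** *Let $k$ be the minimum number of outliers of a hyperplane. An optimal hyperplane can be computed deterministically in time $O(n(k+1)^d)$. For $0<\varepsilon\le1$ and any constant $\gamma>0$, a hyperplane with at most $(1+\varepsilon)k$ outliers can be computed with probability at least $1-n^{-\gamma}$ in time $O(n(\varepsilon^{-1}+\log n)^d\log n)$.*

*Proof:* Every hyperplane is the zero set of exactly one function

$$\varphi(p)=p_j+a_{j-1}p_{j-1}+\dots+a_1p_1+a_0,\qquad 1\le j\le d,$$

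and its inside is $\{\varphi<0\}$. Fix $j$. The conditions $\varphi(p)\le0$ for $p\in\mathcal{B}$ and $\varphi(p)\ge0$ for $p\in\mathcal{R}$ define $2n$ closed halfspaces in the coefficient space $\mathbb{R}^j$. The violated halfspaces correspond exactly to the outliers. We thus have $d$ instances of the problem of Section 2, and the least of their optima is $k$.

For the exact result, apply Theorem 2.3 to all instances with $K=1,2,4,\dots$. Stop after the first value of $K$ for which some instance returns a point, and output the best point returned. This is the first value with $K\ge k$, so the output is optimal. The running times form a geometric series with sum $O(n(k+1)^d)$.

For the approximate result, apply Theorem 2.4 independently $\lceil\gamma\log_2n\rceil$ times to each instance, and output the best point. On an instance with optimum $k$, all runs fail with probability at most $n^{-\gamma}$. ∎

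**Remark:** If either side of the hyperplane may serve as the inside, add the $d$ instances obtained by exchanging the colors.

### 3.2 Sphere Separators

**Theorem 3.2** *Let $k$ be the minimum number of outliers of a sphere. An optimal sphere can be computed deterministically in time $O(n(k+1)^{d+1})$. For $0<\varepsilon\le1$ and any constant $\gamma>0$, a sphere with at most $(1+\varepsilon)k$ outliers can be computed with probability at least $1-n^{-\gamma}$ in time $O(n(\varepsilon^{-1}+\log n)^{d+1}\log n)$.*

*Proof:* Impose the same sign conditions on $\varphi(p)=\|p\|^2-2c\cdot p+a$. They define $2n$ closed halfspaces in the space of pairs $(c,a)\in\mathbb{R}^{d+1}$. The pairs with $a<\|c\|^2$ correspond exactly to spheres, and their cost is the number of outliers.

If $a\ge\|c\|^2$, then $\varphi(p)>0$ for all $p\ne c$, so the cost counts every blue point other than $c$. A sufficiently small sphere passing through $c$ has no red point inside it, and $c$ is not an outlier for it. This sphere is therefore at least as good as $(c,a)$, and it can be found in time $O(n)$.

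Hence the minimum cost over $\mathbb{R}^{d+1}$ is $k$, and every solution converts to a sphere without loss. Now proceed as in Theorem 3.1, with this single instance. ∎

## 4 Discussion and Open Problems

The two algorithms differ in how they use Lemma 2.1. The exact one makes $V(x)$ small and tries all its members. The approximate one starts anywhere and tries random members until $V(x)$ has become small.

Neither algorithm shares work between recursive calls. Can sharing recover the low-dimensional bounds of Chan [4] with an equally short proof? The walk also relies on the constraints being halfspaces in parameter space. Is there a substitute for Lemma 2.1 for slabs, cylinders or cones?
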